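# A SQUARE-ROOT LAW FOR 0-EXTENSION ON EXPANDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 0-*extension problem* asks for an assignment of the nodes of a weighted graph to $k$ terminals that minimizes the total weighted distance between the terminals given to adjacent nodes. We study how the integrality ratio of its metric relaxation depends on the expansion of the graph.

When the nonterminals induce a graph of conductance at least $\phi$, we give a deterministic $O(\sqrt{(\log k)/\phi})$-approximation algorithm. The edges at the terminals and the semimetric on the terminals are arbitrary. We prove that this is the worst integrality ratio, up to an absolute constant, for every $\phi$ between $C(\log\log k)^5/\log k$ and a small constant. The lower bound also holds for the stronger earthmover relaxation. In particular, the worst ratio on expanders is $\Theta(\sqrt{\log k})$. The same rounding gives ratio $O(\sqrt D)$ when the nonterminals induce a unit-weight edge-transitive graph of diameter $D$.

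**Key words.** metric relaxation, integrality ratio, conductance, expander, vertex sparsifier

## 1. Introduction.

An instance of 0-EXTENSION, a problem due to Karzanov [10], consists of a graph $G=(V,E)$ with weights $c\ge0$, a set $T\subseteq V$ of $k\ge2$ *terminals*, and a semimetric $d$ on $T$. An *assignment* is a map $f:V\to T$ that fixes every terminal. Its cost is $\sum_{uv\in E}c(u,v)\,d(f(u),f(v))$, and OPT denotes the least cost.

The *metric relaxation* minimizes $\sum c(u,v)\delta(u,v)$ over the semimetrics $\delta$ on $V$ that agree with $d$ on $T$. The *earthmover relaxation* [5] gives every node a probability distribution on $T$, each terminal getting its own point mass, and charges an edge its weight times the transportation distance between its two distributions. Their optimal values satisfy $\mathrm{MET}\le\mathrm{EM}\le\mathrm{OPT}$.

Calinescu, Karloff, and Rabani [2] bounded OPT/MET by $O(\log k)$, and Fakcharoenphol, Harrelson, Rao, and Talwar [7] improved this to $O(\log k/\log\log k)$. A lower bound of $\Omega(\sqrt{\log k})$ appears in [2]. Schwartz and Tur [14] raised it to $\Omega(\log^{2/3}k)$. Chen and Zhu [6] recently obtained $\Omega(\log^{1-\epsilon}k)$ for every fixed $\epsilon>0$, even for OPT/EM.

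Expanders are the worst inputs for the metric relaxation of multicut, and it is remarked in [2] that 0-EXTENSION behaves differently. The evidence there is Theorem 4.4: on an $n$-node bounded-degree expander, with unit weights and the graph's own path metric on $T$, the optimum is $O(n\log\log n)$. That statement restricts $d$, and it compares OPT with $n$ rather than with MET. We ask what expansion itself is worth: *what is the worst integrality ratio on graphs of conductance $\phi$?*

A *core* of an instance is a set $U$ with $V\setminus T\subseteq U\subseteq V$. For $S\subseteq U$, let $\mathrm{vol}(S)$ be the sum of the weighted degrees, in $G[U]$, of the nodes of $S$. The instance has *conductance at least* $\phi\in(0,1]$ if, for some core $U$, every $S\subseteq U$ with $\mathrm{vol}(S)\le\mathrm{vol}(U)/2$ sends weight at least $\phi\,\mathrm{vol}(S)$ to $U\setminus S$. Thus it suffices that either $G$ or $G[V\setminus T]$ expand.

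**THEOREM 1.1.** *There is a deterministic polynomial-time algorithm which, on every instance of conductance at least $\phi$, finds an assignment of cost $O(\sqrt{(\log k)/\phi})\cdot\mathrm{MET}$.*

**THEOREM 1.2.** *There are absolute constants $\gamma,C>0$ with the following property. If $k\ge4$ and*
$$C\,\frac{(\lg\lg k)^5}{\lg k}\le\phi\le\gamma,$$
*then some instance with at most $k$ terminals and conductance at least $\phi$ has $\mathrm{OPT}\ge\gamma\sqrt{(\lg k)/\phi}\cdot\mathrm{EM}>0$.*

In this range, therefore, both relaxations have worst ratio $\Theta(\sqrt{(\log k)/\phi})$. The range is nearly as large as possible, since the bound of [7] is smaller once $\phi=o((\log\log k)^2/\log k)$. The theorems also explain the known exponents. The exponent $1/2$ is the limit for expanders, and a ratio of order $\log^\theta k$, for $1/2<\theta<1$, becomes possible exactly when the conductance falls to order $\log^{1-2\theta}k$. Theorem 1.2 concerns the two relaxations and is not a hardness result for expanders.

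Our algorithm descends from [2, Theorem 4.3], where nodes close to $T$ go to a nearest terminal and all other nodes go to one common terminal. Karloff, Khot, Mehta, and Rabani [9] give a guarantee of the order of the square root of the aspect ratio of $d$. We measure closeness to $T$ relative to the distance from the common terminal. This replaces the diameter by an average, which conductance controls.

The lower bound builds on the randomized extensions of [14] and the towers of [6]. From [6] we also take the fractional solution that is uniform on fibers, the induction over clouds, and the separate treatment of heavily used fibers. The passage from local sparsity to spanning forests goes back to [1, 4]. The constants in [6] depend on the height of the tower. To match Theorem 1.1 we change the bottom and top levels, keep all matchings perfect by means of the local lemma, and use an induction whose error does not multiply from level to level.

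Section 2 presents the algorithm. Section 3 applies it to symmetric graphs and to vertex sparsifiers, and Section 4 proves Theorem 1.2. We write $\lg$ for $\log_2$ and $x_+$ for $\max\{x,0\}$.

## 2. An $O(\sqrt{(\log k)/\phi})$-Approximation Algorithm.

Let $\delta$ be a feasible solution of the metric relaxation, of value $Z$, and put $A_u=\min_{i\in T}\delta(u,i)$. The rounding has two parameters, a terminal $o$ and a number $\alpha>0$.

**The Rounding Procedure**

> Set $f(i)=i$ for every terminal $i$.
> **for** every nonterminal $u$ **do**
> &emsp;**if** $A_u\le\alpha\,\delta(u,o)$, set $f(u)$ to a fixed terminal nearest to $u$;
> &emsp;**else** set $f(u)=o$.
> **endfor**

Fix a core $U$, and define
$$R(o)=\sum_{u\in U}\mathrm{vol}(u)\,\bigl(\delta(u,o)-2A_u\bigr)_+ .$$

**LEMMA 2.1.** *For every terminal $o$, some $\alpha$ yields an assignment of cost at most $65Z+12\sqrt{Z\,R(o)}$.*

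*Proof.* Write $g(u)=\delta(u,o)$. Fix $0<a\le1/8$ and choose $\alpha$ uniformly in $[a,2a]$. Call $u$ *inner* if $A_u\le\alpha g(u)$, and *outer* otherwise. Terminals are inner. Every node satisfies $\delta(u,f(u))\le A_u/a$.

An edge outside $G[U]$ has a terminal endpoint $i$. If $u$ is its other endpoint, then $A_u\le\delta(u,i)$, so $d(f(u),i)\le(1+1/a)\delta(u,i)$.

Now let $uv$ be an edge of $G[U]$. It costs nothing if both endpoints are outer. If both are inner, then $d(f(u),f(v))\le\delta(u,v)+A_u+A_v$. Since $\alpha\le1/4$, an inner node has
$$A_u\le2\alpha\,(g(u)-2A_u)\le4a\,(g(u)-2A_u)_+ .$$
So the terms $A_u+A_v$ contribute at most $4aR(o)$ in all.

Suppose that $u$ is inner and $v$ is outer. Then $d(f(u),f(v))\le A_u+g(u)\le2g(u)$, and
$$0\le\alpha g(u)-A_u<\alpha\,(g(u)-g(v))+A_v-A_u\le2\delta(u,v).$$
When $g(u)>0$, this has probability at most $2\delta(u,v)/(a\,g(u))$. The two orientations of the edge therefore contribute at most $8\delta(u,v)/a$ in expectation.

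The expected cost is at most $(1+8/a)Z+4aR(o)$. Take $a=\min\{1/8,\sqrt{Z/R(o)}\}$. If $Z=0$, let $a\to0$ instead, noting that there are finitely many assignments. ■

**LEMMA 2.2.** *If the core $U$ has conductance at least $\phi$, then some terminal $o$ has $R(o)\le(1+4\mathcal H_k)Z/\phi$, where $\mathcal H_k=1+\frac12+\dots+\frac1k$.*

We first derive the theorem.

*Proof of Theorem 1.1.* Solve the relaxation. For a given $o$, the assignment changes only when $\alpha$ crosses one of the ratios $A_u/\delta(u,o)$. Try all $O(k|V|)$ possibilities and return the cheapest. Lemmas 2.1 and 2.2 bound its cost. The algorithm need not know $U$ or $\phi$. ■

*Proof of Lemma 2.2.* Let $r\ge0$ be the least radius such that some closed $\delta$-ball of radius $r$ about a terminal contains at least half the volume of $U$. Let $o$ be that terminal, and put $g(u)=\delta(u,o)$ and $S=\{u\in U:A_u\le r/2\}$. Then
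$$R(o)\le\sum_{u\in U}\mathrm{vol}(u)(g(u)-r)_+\;+\;r\,\mathrm{vol}(S).$$
For $x\ge r$, the set $\{u\in U:g(u)>x\}$ has at most half the volume. Applying the conductance bound to these sets and integrating over $x$ bounds the sum by $Z/\phi$.

For the last term, assume that $r>0$. We argue as in [12], using the random partition of [2]. Choose $\tau$ uniformly in $[r/2,r)$ and order the terminals at random. Each terminal in turn takes the remaining nodes of $U$ within distance $\tau$ of it. The resulting clusters cover $S$, and each has less than half the volume.

Fix an edge $uv$, and rank the terminals by their distance to $\{u,v\}$. The edge lies on the boundary of a cluster only if the first ball to meet $\{u,v\}$ contains exactly one endpoint. The ball of rank $l$ contains exactly one endpoint with probability at most $2\delta(u,v)/r$. Given this, it is the first with probability at most $1/l$. An edge lies on at most two boundaries, so the expected total boundary weight is at most $4\mathcal H_kZ/r$. That weight is always at least $\phi\,\mathrm{vol}(S)$. Hence $r\,\mathrm{vol}(S)\le4\mathcal H_kZ/\phi$. ■

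## 3. Symmetric Graphs and Vertex Sparsifiers.

The $D$-dimensional hypercube has conductance $1/D$, too little for Theorem 1.1 to help. For such graphs we bound $R(o)$ with a flow.

**THEOREM 3.1.** *Suppose that, for some core $U$, the demands $\mathrm{vol}(u)\mathrm{vol}(v)/\mathrm{vol}(U)$, one for each ordered pair of nodes of $U$, can be routed in $G[U]$ with congestion $F$. Then the algorithm returns an assignment of cost $O(1+\sqrt F)\cdot\mathrm{MET}$. In particular, the ratio is $O(\sqrt D)$ if $G[U]$ is an edge-transitive graph with unit weights and finite diameter $D\ge1$.*

*Proof.* Summing $\delta$ along the flow paths and averaging gives a node $v$ with $\sum_{u\in U}\mathrm{vol}(u)\delta(u,v)\le FZ$. Let $o$ be a terminal nearest to $v$. Then $\delta(u,o)\le\delta(u,v)+A_v\le2\delta(u,v)+A_u$. So $R(o)\le2FZ$, and Lemma 2.1 applies.

In the edge-transitive case, split each demand evenly among its shortest paths. All edges receive the same load, and the total demand is twice the number of edges. Hence $F\le2D$. ■

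For the hypercube this is best possible. Charikar, Leighton, Li, and Moitra [3] attach a pendant terminal to each of its nodes and obtain ratio $\Omega(\sqrt D)$.

A *flow sparsifier of quality* $\Lambda$ is a weighted graph $H$ on $T$ with two properties. Demands among the terminals that are routable in $G$ are routable in $H$. Demands that are routable in $H$ are routable in $G$ with congestion $\Lambda$.

**COROLLARY 3.2.** *Under the hypothesis of Theorem 1.1, $(G,T)$ has a flow sparsifier of quality $O(\sqrt{(\log k)/\phi})$. Under that of Theorem 3.1, it has one of quality $O(1+\sqrt F)$.*

*Proof.* We use the duality argument of Leighton and Moitra [11]. Let $G_f$ be the graph on $T$ obtained by contracting the classes of an assignment $f$. Every convex combination of the graphs $G_f$ has the first property. Suppose that no such combination, viewed as a set of demands, is routable in $G$ with congestion $\Lambda$. By linear programming duality, some semimetric $\delta$ on $V$ then satisfies
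$$\sum c(u,v)\,\delta(f(u),f(v))>\Lambda\sum c(u,v)\,\delta(u,v)\qquad\text{for every }f.$$
For $\Lambda$ as stated, this contradicts the theorems, applied with $d=\delta|_T$. ■

## 4. The Integrality Ratio.

In this section we prove Theorem 1.2. All implied constants are absolute. For a graph $K$, let $\mathrm{cyc}(K)$ be the number of its edges outside a spanning forest. We use the following expanders.

**LEMMA 4.1** ([1, 4]; in this form, [6, Lemma 1]). *There are constants $h\in(0,1]$ and $\gamma_0,a_0>0$ such that, for every large even $N$ and every integer $1\le M<N$, some simple cubic graph on $N$ nodes has these properties. Its edge expansion is at least $h$, its girth is at least $\gamma_0\lg N$, and every set $S$ of at most $M$ nodes spans at most $(1+a_0/\lg(N/M))|S|$ edges.*

Such a graph has diameter $O(\lg N)$. We need two further consequences of its expansion.

- **(E1)** Let $\psi$ be a real function on the nodes, with mean $\bar\psi$, and put $\|\nabla\psi\|=\sum_{yy'}|\psi(y)-\psi(y')|$, summed over the edges. Then $\sum|\psi-\bar\psi|\le\frac2h\|\nabla\psi\|$. If $\psi\le0$ on at least half the nodes, then $\sum\psi_+\le\frac1h\|\nabla\psi\|$.
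- **(E2)** Deleting fewer than $hN/2$ edges leaves a component with more than $N/2$ nodes.

The first follows by integrating over level sets, and the second by summing the boundaries of the components.

**The tower.** Fix an integer $t\ge1$ and a large even $n$. Put $n_0=\dots=n_{t-1}=n$, $n_t=n^t$, and $q=n^{1/4}$. For $1\le j\le t$, let $H_j$ be the graph of Lemma 4.1 with $N=n_j$ and $M=\lfloor n_j/q\rfloor$.

Let $X_{t+1}$ be a single node. For $j=t,\dots,0$, obtain $X_j$ from $X_{j+1}$ as follows.

- Replace each node by a *fiber* of $n_j$ nodes.
- Replace each edge by a perfect matching between the two fibers. The new edges inherit the *level* of the old one.
- If $j\ge1$, place a copy of $H_j$ on every fiber, and give its edges level $j$.

Each $X_j$ is simple and has degree at most $3t$. Let $\pi_j$ be the projection from $X_0$ to $X_j$. It contracts the edges of level below $j$ and maps the others to edges. A subgraph of $X_j$ is *thin* if it has at most $n_j/q$ nodes in every fiber.

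**LEMMA 4.2.** *If $n$ exceeds an absolute constant and $\sqrt q\ge6t$, the matchings can be chosen so that every thin subgraph $K$ of every $X_j$ has $\mathrm{cyc}(K)\le\kappa|E(K)|$, where $\kappa=O(\lg(3t)/\lg n)$.*

We prove this at the end of the section. Fix such matchings. Put $\epsilon=h/10$ and $s=\gamma_1\lg n/\lg(3t)$. The constant $\gamma_1\le1/24$ is chosen so that $\frac32\kappa s\le\epsilon$. A ball of radius $3s$ in any $X_j$ has at most $(3t)^{6s}\le q$ nodes.

**The instance.** Let $\beta$ be a further parameter, with $\beta=1$ if $t=1$. Define
$$w_j=\beta^{1-j},\qquad \ell_j=\beta^{j-1}/t\ \ (j<t),\qquad \ell_t=\beta^{t-1},\qquad \rho=\sqrt{\beta^{t-1}\,t\lg n}.$$
For a sufficiently large constant $C_1$, we assume
$$s\ge C_1\beta t\rho,\qquad\text{and}\qquad\beta\ge C_1\lg(3t)\ \text{ if }t\ge2. \tag{4.1}$$
The first condition forces $\lg n\ge C_1^2t^3$, so $n$ is as large as we need.

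The terminals are the $n^{2t}$ nodes of $X_0$. Give its level-$j$ edges length $\ell_j$, and add a *shortcut* of length $\rho$ between any two nodes in the same fiber. Let $d$ be the resulting path metric.

The nonterminals are the nodes of $X_1$, and a level-$j$ edge of $X_1$ has weight $w_j$. Each nonterminal $x$ is also joined, by an edge of weight $1/\rho$, to one terminal $i_x$ in the fiber over $x$. The graph $G$ has no other edges.

For $0\le j\le t$, a *$j$-cloud* is the set of nonterminals lying over one node of $X_{j+1}$. A $0$-cloud is a single node, and the only $t$-cloud is $X_1$. A $(j+1)$-cloud is a union of $j$-clouds indexed by the nodes of $H_{j+1}$. Its level-$(j+1)$ edges form one perfect matching for each edge of $H_{j+1}$.

**CLAIM 4.3.** *We have $\mathrm{EM}\le4|X_1|$, and the nonterminals induce a graph of conductance at least $hw_t/12$.*

*Proof.* Give each nonterminal the uniform distribution on the fiber over it. The matchings show that a level-$j$ edge costs at most $w_j\ell_j$. The edge $xi_x$ costs at most $1$. The total is at most $|X_1|(1+\frac32\sum_jw_j\ell_j)\le4|X_1|$.

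Let $S\subseteq X_1$ have $|S|\le|X_1|/2$. Let $\psi_j(x)$ be the density of $S$ in the $j$-cloud of $x$. By (E1) and the matchings, $\sum_x|\psi_j(x)-\psi_{j-1}(x)|$ is at most $2/h$ times the number of level-$j$ edges leaving $S$. Since $\sum_x|\psi_t(x)-\psi_0(x)|\ge|S|$, at least $h|S|/2$ edges leave $S$. Each has weight at least $w_t$. All weighted degrees in $X_1$ are equal and at most $6$. ■

The whole graph $G$ also has conductance $\Omega(w_t)$, since it only adds one pendant edge of weight at most $1$ at each nonterminal.

**The scales.** For $0\le j<t$, let $D_j$ be the largest $d$-diameter of a set $\pi_{j+1}^{-1}(v)$. Define
$$\sigma_0=\rho,\qquad\sigma_j=s\ell_j\ \ (1\le j<t),\qquad r_j=\epsilon\sigma_j/12\ \ (0\le j<t),\qquad r_t=D_{t-1}+3\sigma_{t-1}.$$

**CLAIM 4.4.** *For $0\le j<t$ we have $w_{j+1}\sigma_j\ge\rho$ and $r_{j+1}\ge D_j+3\sigma_j$. Moreover, $r_t\le\rho^2/8$.*

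*Proof.* We have $w_1\sigma_0=\rho$, and $w_{j+1}\sigma_j=s/(\beta t)\ge\rho$ for $j\ge1$.

Clearly $D_0\le\rho$. Lifting paths of $H_j$ gives $D_j\le D_{j-1}+O(\ell_j\lg n)$ for $1\le j<t$. By (4.1), $\rho\le s\ell_1/C_1$. Hence $D_0+3\sigma_0\le4s\ell_1/C_1$, and $D_j+3\sigma_j=O(\ell_j\lg n)$ for $j\ge1$.

If $t\ge2$, then $r_1=\epsilon s\ell_1/12$. For $1\le j\le t-2$ we have $r_{j+1}=\epsilon s\beta\ell_j/12=\Omega(C_1\ell_j\lg n)$. This proves the second inequality when $C_1$ is large; for $j=t-1$ it holds by definition. The same estimates give $r_t=O(\ell_t\lg n/C_1)$, whereas $\rho^2=\ell_t\,t\lg n$. ■

We now show that a cheap assignment must send most nonterminals into one small ball. The basic step says that $H_{j+1}$ cannot be spread out in $T$ with short edges.

**LEMMA 4.5.** *Let $0\le j<t$ and $m=n_{j+1}$. Give each node $y$ of $H_{j+1}$ a terminal $z_y$, and put $\lambda_e=d(z_y,z_{y'})$ for each edge $e=yy'$. If $\sum_e\min\{1,\lambda_e/\sigma_j\}\le\epsilon m$, then some ball of radius $D_j+2\sigma_j$ contains $z_y$ for more than $m/2$ nodes $y$.*

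Fix an assignment $f$. Let $\chi_j(u)=\min\{1,(u/r_j-1)_+\}$. This function is $(1/r_j)$-Lipschitz, vanishes for $u\le r_j$, and equals $1$ for $u\ge2r_j$. For a $j$-cloud $\Gamma$, put
$$\xi(\Gamma)=\min_{z\in T}\frac1{|\Gamma|}\sum_{x\in\Gamma}\chi_j\bigl(d(f(x),z)\bigr),\qquad\zeta(\Gamma)=\min\{\xi(\Gamma),1/8\}.$$

**LEMMA 4.6.** *Let $\Gamma$ be a $(j+1)$-cloud, made of the $j$-clouds $\Gamma_1,\dots,\Gamma_m$. Let $L$ be the sum of $d(f(x),f(x'))$ over its level-$(j+1)$ edges $xx'$. Then*
$$\zeta(\Gamma)\le\frac1m\sum_y\zeta(\Gamma_y)+O\!\left(\frac{L}{\sigma_j|\Gamma|}\right).$$

The coefficient of the average is exactly $1$, which allows $t$ to grow. We deduce the theorem before proving the lemmas.

*Proof of Theorem 1.2.* Every $0$-cloud has $\zeta=0$. Average Lemma 4.6 over the clouds of each level, add the results, and use $1/\sigma_j\le w_{j+1}/\rho$. This gives
$$\zeta(X_1)=O\!\left(\frac{\mathrm{cost}(f)}{\rho|X_1|}\right).$$
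If $\zeta(X_1)=1/8$, then $\mathrm{cost}(f)=\Omega(\rho|X_1|)$.

Otherwise, some terminal $z$ satisfies $d(f(x),z)<2r_t\le\rho^2/4$ for at least $7/8$ of the nonterminals $x$. A ball of radius $\frac12\lg n_t$ in the cubic graph $X_t=H_t$ has at most $3\sqrt{n_t}\le n_t/8$ nodes. Projecting by $\pi_t$, we see that $d(i_x,z)\ge\frac12\ell_t\lg n_t=\rho^2/2$ for at least $7/8$ of the nonterminals. So at least $3/4$ of the edges $xi_x$ cost at least $\rho/4$ each.

In both cases $\mathrm{cost}(f)=\Omega(\rho|X_1|)$. By Claim 4.3, $\mathrm{OPT}=\Omega(\rho)\cdot\mathrm{EM}$. Also $\mathrm{EM}>0$, by Theorem 1.1.

It remains to choose the parameters. Take $\gamma\le h/12$, and put
$$\Phi=\frac{h}{12\phi}\ge1,\qquad b=C_1\lg\bigl(3(1+\lg\Phi)\bigr).$$
If $\Phi<b$, then $\Phi=O(1)$, and we take $t=1$. Otherwise take $t=1+\lfloor\lg\Phi/\lg b\rfloor$ and $\beta=\Phi^{1/(t-1)}$, so that $b\le\beta\le b^2$. In either case $t\le1+\lg\Phi$, the second condition in (4.1) holds, and $\Omega(\Phi)\le\beta^{t-1}\le\Phi$. By Claim 4.3, the conductance is at least $\phi$.

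Let $n$ be the largest even integer with $n^{2t}\le k$. Then $t\lg n=\Theta(\lg k)$, and so $\rho=\Theta(\sqrt{(\lg k)/\phi})$. The first condition in (4.1) holds as soon as $\lg k$ exceeds a large constant times $\beta^2t^4\lg^2(3t)\,\Phi$. This quantity is $O(\phi^{-1}\lg^5(1/\phi))$. The hypothesis of the theorem gives $\lg(1/\phi)\le\lg\lg k$, and therefore $\lg k\ge C\phi^{-1}\lg^5(1/\phi)$. A large $C$ completes the proof. ■

*Proof of Lemma 4.6.* Write $r=r_j$ and $\xi_y=\xi(\Gamma_y)$. Let $z_y$ attain the minimum that defines $\xi_y$, and let $\theta$ be the mean of the $\xi_y$. For an edge $e=yy'$ of $H_{j+1}$, let $\mu_e$ be the mean of $d(f(x),f(x'))$ over the matching between $\Gamma_y$ and $\Gamma_{y'}$. Put
$$\eta=\frac1{mr}\sum_e\mu_e=\frac{L}{r|\Gamma|}.$$
We may assume that $\eta\le\epsilon h/100$, since $\zeta(\Gamma)\le1/8$.

The matching shows that $|\xi_y-\xi_{y'}|\le\mu_e/r$. By (E1),
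$$\frac1m\sum_y|\xi_y-\theta|\le\frac{2\eta}h. \tag{4.2}$$
Thus $\min\{\theta,1/8\}\le\frac1m\sum_y\zeta(\Gamma_y)+2\eta/h$. It suffices to prove that $\xi(\Gamma)\le\theta+2\eta/h$ when $\theta<1/8$.

Call $y$ *good* if $\xi_y\le1/4$. By (4.2), at most $16\eta m/h$ nodes are not good, and they meet at most $48\eta m/h$ edges. Suppose that both ends of $e=yy'$ are good. Then at least half the matched pairs $x,x'$ have both $d(f(x),z_y)<2r$ and $d(f(x'),z_{y'})<2r$. Hence $\lambda_e=d(z_y,z_{y'})\le4r+2\mu_e$. There are $3m/2$ edges, so
$$\sum_e\min\{1,\lambda_e/\sigma_j\}\le m\left(\frac{6r}{\sigma_j}+\frac{50\eta}h\right)\le\epsilon m.$$

By Lemma 4.5, there is a terminal $z$ with $d(z_y,z)\le D_j+2\sigma_j$ for more than half the nodes $y$. Let $\nu_y$ be the mean of $\chi_{j+1}(d(f(x),z))$ over $\Gamma_y$. For these nodes $y$, Claim 4.4 shows that $d(f(x),z_y)<2r$ implies $d(f(x),z)\le r_{j+1}$. Hence $\nu_y\le\xi_y$ for more than half the nodes.

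Along any edge $e$, the function $\nu-\xi$ changes by at most $2\mu_e/r$. The second part of (E1) now gives
$$\xi(\Gamma)\le\frac1m\sum_y\nu_y\le\theta+\frac{2\eta}h.\qquad■$$

*Proof of Lemma 4.5.* Write $\sigma=\sigma_j$. We delete edges of $H_{j+1}$ in four steps, at most $\epsilon m$ in each. Since $4\epsilon<h/2$, (E2) provides a component with more than $m/2$ nodes throughout.

Two of the steps *split at a set* $Q\subseteq T$. This means choosing $\tau\in[\sigma,2\sigma)$, calling $y$ *near* if $d(z_y,Q)<\tau$ and *far* otherwise, and deleting the edges between near and far nodes. A uniformly random $\tau$ deletes $e$ with probability at most $\min\{1,\lambda_e/\sigma\}$. So some $\tau$ deletes at most $\epsilon m$ edges.

*Step 1.* Delete the edges with $\lambda_e\ge\sigma$. For every remaining edge $e=yy'$, fix a shortest path $P_e$ from $z_y$ to $z_{y'}$. Its projections to $X_j$ and $X_{j+1}$ are walks with at most $s$ edges. For $j\ge1$ this holds because $\sigma=s\ell_j$. For $j=0$, the path uses no shortcut because $\sigma=\rho$, and $\rho\le s\ell_1$.

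*Step 2.* Call a fiber of $X_j$ *heavy* if it contains more than $n/q$ nodes of the walks $\pi_j(P_e)$. The heavy fibers correspond to a set $W$ of nodes of $X_{j+1}$, with $|W|\le\frac32m(s+1)q/n$. Let $W^+$ be the set of nodes of $X_{j+1}$ within $3s$ edges of $W$. Then $|W^+|\le q|W|\le m/q$, since $n=q^4$ and $q\ge\frac32(s+1)$.

Split at $\pi_{j+1}^{-1}(W)$. The path of an edge between far nodes avoids this set. So these paths together project to a thin subgraph of $X_j$. The path of an edge between near nodes stays within distance $3\sigma\le3s\ell_{j+1}$ of the set. So these paths project into $W^+$, and together form a thin subgraph of $X_{j+1}$.

*Step 3.* Let $K$ be either of these two thin subgraphs. Weight each edge of $K$ by the number of projected paths that use it, and take a spanning forest of maximum weight. Let $K_l$ consist of the edges of weight at least $l$. The forest contains a spanning forest of every $K_l$. By Lemma 4.2, the weight that it omits is
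$$\sum_{l\ge1}\mathrm{cyc}(K_l)\le\kappa\sum_{l\ge1}|E(K_l)|.$$
Over the two subgraphs, this totals at most $\kappa s\cdot3m/2\le\epsilon m$. Delete every edge $e$ whose projected path uses an omitted edge.

Let $Y$ be the remaining component with more than $m/2$ nodes. Its nodes are all near or all far. Hence, for $\pi=\pi_{j+1}$ or $\pi=\pi_j$ respectively, all its paths project under $\pi$ into one tree. Choose a centroid $v$ of this tree, so that each component left by removing $v$ contains $\pi(z_y)$ for at most $|Y|/2$ nodes $y\in Y$. The set $Q=\pi^{-1}(v)$ has diameter at most $D_j$.

*Step 4.* Split at $Q$. The component $Y'$ with more than $m/2$ nodes is contained in $Y$. If its nodes were far from $Q$, its paths would avoid $Q$, and it would project into one component of the tree with $v$ removed. That would force $|Y'|\le m/2$. So $d(z_y,Q)<2\sigma$ for every $y\in Y'$, and any point of $Q$ is the required center. ■

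*Proof of Lemma 4.2.* We use the lopsided local lemma for independent, uniformly random perfect matchings [8, 13]. Suppose that each bad event $P$ asserts that certain pairs are matched. Write $P\sim P'$ if the two events specify pairs with a common endpoint. If numbers $x_P\in[0,1)$ satisfy
$$\Pr[P]\le x_P\prod_{P'\sim P}(1-x_{P'})\qquad\text{for all }P,$$
then with positive probability no bad event occurs.

Suppose that $X_{j+1}$ has been constructed, and choose the matchings of $X_j$ at random. Write $N=n_j$, $\Delta=3t$, and $\kappa_0=2\ln(32e^2\Delta)/\ln q$. A *cross pair* is a pair of nodes in the fibers over the two ends of an edge of $X_{j+1}$.

A *pattern of order $p$* is a graph on a thin set of $p$ nodes that consists of a spanning tree and exactly $b_p=\lfloor\kappa_0p\rfloor+1$ further cross pairs. The tree edges may be cross pairs or edges of the copies of $H_j$. The cross pairs over each edge of $X_{j+1}$ must be disjoint. The bad event of a pattern is that all its cross pairs are matched. By thinness, a pattern with $l$ cross pairs has probability at most $(2/N)^l$.

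We sum these probabilities over the patterns of order $p$ that contain a given node, taken as the root.

- There are at most $4^p$ shapes for the rooted tree.
- A tree edge leaves its parent in one of at most $\Delta$ directions. If it is a cross pair, it has at most $N$ possible endpoints, each carrying a factor $2/N$. So each tree edge contributes at most $2\Delta$.
- Specify each further pair by one endpoint and a direction. There are at most $\binom{\Delta p}{b_p}\le e^p\Delta^{b_p}$ choices for all of these together.
- The other endpoint of a further pair is one of at most $N/q$ nodes of the pattern. So each further pair contributes at most $2/q$.

Since $2\Delta\le\sqrt q$, the sum is at most
$$(8e\Delta)^p\,(2\Delta/q)^{b_p}\le(8e\Delta)^p\,q^{-\kappa_0p/2}=(4e)^{-p}.$$
Set $x_P=e^p\Pr[P]$ for a pattern $P$ of order $p$. The values $x_P$ of the patterns containing any one node sum to at most $\sum_{p\ge1}4^{-p}=1/3$. Therefore $\prod_{P'\sim P}(1-x_{P'})\ge(2/3)^p\ge e^{-p}$. The local lemma gives matchings in which no pattern occurs.

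Now let $K$ be a connected thin subgraph of $X_j$ with $p$ nodes. Choose a spanning tree of $K$ that extends a spanning forest of its edges inside fibers. At most $\kappa_0p$ matching edges lie outside this tree, since otherwise a pattern would occur.

Consider a component, with $p'$ nodes, of the edges of $K$ inside a fiber. If it has a cycle, then $p'\ge\gamma_0\lg q$, and Lemma 4.1 bounds the number of its nontree edges by
$$\frac{a_0p'}{\lg q}+1\le\frac{(a_0+1/\gamma_0)\,p'}{\lg q}.$$
Hence $\mathrm{cyc}(K)=O(p\lg(3t)/\lg n)$. If $K$ has a cycle, then $p\le|E(K)|$. Summing over components proves the lemma for every thin subgraph. ■
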